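\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The onset of chaos in temperature\\ in pure $p$-spin models with large $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two copies of the Ising pure $p$-spin model without external field, with the same disorder and with distinct fixed inverse temperatures above $\sqrt{2\log 2}$. For large $p$ and all $N\geq 2^{p/2}$, we show that the probability of a large overlap between the copies lies between $ce^{-C\lambda}$ and $Ce^{-c\lambda}$, where $\lambda=N2^{-p}/\sqrt{p}$. When $p\to\infty$ in this range, both weak and strong chaos in temperature hold if and only if $\lambda\to\infty$, and we find the limiting law of the overlap when $\lambda$ has a finite limit. In particular, the weak chaos estimate of Chen and Panchenko for a change of disorder, which is uniform in $p$, has no analogue for a change of temperature.
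\end{abstract}

\section{Introduction and main results.}

Chaos in spin glasses, predicted in \cite{FH86} and \cite{BM87}, means that a small change of the disorder or of the temperature moves the Gibbs measure to an unrelated part of the configuration space. For mixed $p$-spin models, Chen and Panchenko \cite{CP13} deduced a weak form of chaos from the Ghirlanda-Guerra identities \cite{GG98}. Their results, strengthened in \cite{Chen14}, cover changes of the disorder and certain changes of the coefficients of the mixture. They leave out the usual change of temperature, which multiplies all coefficients by the same factor. Chaos in that case was proved by Panchenko \cite{Pan16} for generic even mixtures, and by Aronow and Lopatto \cite{AL26} for a class of even mixtures in zero field that includes the Sherrington-Kirkpatrick model. These theorems concern a fixed model as $N\to\infty$. In the opposite direction, chaos in temperature fails in the random energy model \cite{Kur03}, which is the limit of the Ising $p$-spin model as $p\to\infty$ at fixed $N$ \cite{Der81}. It also fails in pure spherical models at low temperature \cite{Sub17}, where small perturbations restore it \cite{CP17}, \cite{BSZ20}. In this paper we prove a lower bound that limits any extension of the estimates of \cite{CP13} to a change of temperature, and we show that its exponent has the right order.

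For $\sigma\in\Sigma_N=\{-1,+1\}^N$, let
\[
H(\sigma)=\frac{1}{N^{(p-1)/2}}\sum_{1\leq i_1,\ldots,i_p\leq N}g_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
with independent standard Gaussian coefficients. Then $\e H(\sigma)H(\rho)=NR(\sigma,\rho)^p$, where $R(\sigma,\rho)=N^{-1}\sum_i\sigma_i\rho_i$ is the overlap. Let $G_\beta(\sigma)$ be the probability measure proportional to $\exp\beta H(\sigma)$. We fix two inverse temperatures
\[
b:=\sqrt{2\log 2}<\beta_1<\beta_2,
\]
sample $(\sigma,\rho)$ from $G_{\beta_1}\times G_{\beta_2}$, and write $R=R(\sigma,\rho)$. Gibbs averages are denoted by $\la\cdot\ra$. Weak chaos in the sense of \cite{CP13} is the statement
\begin{equation}\label{weak}
\e\bigl\la(|R|-\la|R|\ra)^2\bigr\ra\to 0,
\end{equation}
and strong chaos, since there is no external field, is the statement
\begin{equation}\label{strong}
\e\la R^2\ra\to 0.
\end{equation}
For comparison, suppose for a moment that the coefficients of the two systems are not equal but have correlation $t\in[0,1)$. Then the proof of Theorem 1 in \cite{CP13} gives, for all $N$ and $p$,
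\begin{equation}\label{CPbound}
\e\bigl\la(R^p-\la R^p\ra)^2\bigr\ra\leq\frac{8}{\beta_1\sqrt{(1-t)N}}.
\end{equation}
From now on the two systems have the same disorder. We will see that the role of $N$ is then taken by
\[
\lambda=\lambda_{N,p}=\frac{N}{2^p\sqrt{p}}.
\]

\smallskip\noindent
\textbf{A lower bound and its sharpness.} Our first result is not asymptotic.

\begin{theorem}\label{Th1}
There exist $c,C,p_0>0$, depending only on $\beta_1$ and $\beta_2$, such that for all $p\geq p_0$ and $N\geq 2^{p/2}$,
\begin{equation}\label{main}
ce^{-C\lambda}\leq\e\bigl\la I(\sigma=\rho)\bigr\ra\leq\e\bigl\la I(|R|>2^{-p/25})\bigr\ra\leq Ce^{-c\lambda}.
\end{equation}
\end{theorem}\noindent
Thus, in this range, samples at the two temperatures coincide with probability bounded away from zero until $N$ exceeds the order $2^p\sqrt p$. The theorem also applies to a fixed $p\geq p_0$ as $N\to\infty$. It then says that overlaps above $2^{-p/25}$ are exponentially unlikely, with a rate of exact order $2^{-p}/\sqrt p$. We make no claim about smaller overlaps for fixed $p$.

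\smallskip\noindent
\textbf{The critical window.} Given $\lambda_0\geq 0$, let $(x_\alpha)$ be a Poisson process on $\Reals$ with intensity $e^{-bx}dx$. For each $\alpha$, let $(y_{\alpha,k})_k$ be an independent Poisson process on $(0,\infty)$ with intensity $\lambda_0(2\pi)^{-1/2}e^{by}dy$. For $\beta>b$, define
\begin{equation}\label{limit}
A_\alpha(\beta)=\prod_k\bigl(1+e^{-2\beta y_{\alpha,k}}\bigr),\qquad
w_\alpha(\beta)=\frac{e^{\beta x_\alpha}A_\alpha(\beta)}{\sum_{\alpha'}e^{\beta x_{\alpha'}}A_{\alpha'}(\beta)}.
\end{equation}
The denominator is finite because $\e A_\alpha(\beta)^{b/\beta}<\infty$. Let
\[
\Theta(\lambda_0)=\sum_\alpha w_\alpha(\beta_1)w_\alpha(\beta_2),
\]
and note that $0<\Theta(\lambda_0)<1$ almost surely.

\begin{theorem}\label{Th2}
Suppose that $p\to\infty$, $N\geq 2^{p/2}$ and $\lambda_{N,p}\to\lambda_0\in[0,\infty)$. Then the law of $|R|$ under $\la\cdot\ra$ converges in distribution to
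\[
(1-\Theta(\lambda_0))\,\delta_0+\Theta(\lambda_0)\,\delta_1,
\]
and so does the law of $R^p$. In particular, the left hand sides of (\ref{weak}) and (\ref{CPbound}) converge to $\e\,\Theta(\lambda_0)(1-\Theta(\lambda_0))>0$.
\end{theorem}\noindent
For $\lambda_0=0$ this is the law found in the random energy model. The two theorems together locate the transition to within a bounded change of $p$.

\begin{theorem}\label{Th3}
Suppose that $p=p_N\to\infty$ and $p_N\leq 2\log_2N$. Then each of (\ref{weak}) and (\ref{strong}) holds if and only if
\begin{equation}\label{threshold}
\log_2N-\tfrac12\log_2\log_2N-p_N\to+\infty.
\end{equation}
\end{theorem}\noindent
The threshold is the same for all pairs $b<\beta_1<\beta_2$.

\smallskip\noindent
\textit{Example 1.} Let $p_N=\lfloor a\log_2N\rfloor$. If $0<a<1$ then strong chaos holds. If $1\leq a\leq 2$ then weak chaos fails and Theorem \ref{Th2} applies with $\lambda_0=0$.

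\smallskip\noindent
\textit{Example 2.} Take a large even $p$ and $N=\lfloor 2^p\sqrt p\rfloor$. At fixed $N$, the left hand side of (\ref{weak}) is continuous in the covariance of the Hamiltonian, and the pure model is a limit of generic even mixtures of variance $N$. Hence the convergence in Panchenko's theorem \cite{Pan16} is not uniform over such mixtures, even in the weak form (\ref{weak}).

\smallskip
The mechanism is as follows. A typical configuration has of order $\lambda$ spins that can be flipped at a bounded cost in energy. The local fields at these spins are nearly constant on a cluster of the Gibbs measure, and their density depends on the temperature at which the cluster was selected. When $\lambda$ is large, one can therefore read the temperature from the cluster. When $\lambda$ is bounded, these spins only multiply the weight of the cluster by the factor $A_\alpha(\beta)$.

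Several parts of this picture have earlier sources. Corrections to the random energy model that are exponentially small in $p$ appear in the replica computations of \cite{GM84} and \cite{Gar85}, and the density of local fields obtained below is the one predicted by one-step replica symmetry breaking. Random entropies of states were proposed as a cause of chaos in \cite{KM02}; see \cite{RY06} and \cite{Nis26} for related non-rigorous work on $p$-spin models. Decorated Poisson processes also govern the overlap at two temperatures in the Gaussian free field \cite{PZ21}. The decomposition into clusters for large fixed $p$ is due to Talagrand \cite{Tal00}, and Lemma \ref{Lem1} is a version of it that is uniform in $N$ and $p$. Stein's method was applied to local fields at high temperature in \cite{Cha10}. Our main step combines a Stein identity with the Ghirlanda-Guerra identities, with errors small enough to resolve events of probability $2^{-p}$ under exponentially tilted measures.

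\section{Ghirlanda-Guerra identities for local fields.}

Throughout, $p$ is large, $N\geq 2^{p/2}$ and
\[
\eps=2^{-p/100}.
\]
Terms $o(1)$ tend to zero as $p\to\infty$, uniformly in $N$. Constants $c,C>0$ may depend on the temperatures, the number of replicas and fixed test functions, but not on $N$ or $p$. We write $\p$ for the joint law of the disorder and the replicas. A quantity is \emph{negligible} if it is at most $\exp(-cN\eps^{25})$ for large $p$. Since
\[
N\eps^{25}\geq\sqrt N\geq\eps^{-25}\quad\mbox{and}\quad\lambda\leq N\eps^{100},
\]
a negligible quantity remains so after taking a square root or multiplying by $N^Ce^{C(1+\lambda)}$, and it is smaller than both $e^{-1/\eps}$ and $e^{-\lambda}$.

Let $\sigma^{(i)}$ be $\sigma$ with the $i$th spin flipped, and define the local field
\[
X_i(\sigma)=\tfrac12\bigl(H(\sigma)-H(\sigma^{(i)})\bigr).
\]
By the mean value theorem, for $k\neq i$,
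\begin{equation}\label{cov}
\begin{split}
\e X_i(\sigma)H(\tau)=\e X_i(\sigma)X_i(\tau)&=\sigma_i\tau_i\,p\,r^{p-1},\\
\e X_i(\sigma)X_k(\tau)&=\sigma_i\tau_i\sigma_k\tau_k\,p(p-1)\,\tilde r^{\,p-2}/N,
\end{split}
\end{equation}
for some $r,\tilde r\in[-1,1]$ within $4/N$ of $R(\sigma,\tau)$. In particular, $v:=\e X_i(\sigma)^2$ satisfies $p-2p^2/N\leq v\leq p$.

We write $\sigma\sim\tau$ if $|R(\sigma,\tau)|>1/2$. We call $\sigma$ and $\tau$ \emph{far} if $|R(\sigma,\tau)|\leq\eps^4$, and \emph{close} if $|R(\sigma,\tau)|\geq1-\eps^8$ and $R(\sigma,\tau)^p>0$. Let
\[
\cS=\bigl\{\sigma:H(\sigma)\geq N(b-\eps^{10})\bigr\}.
\]

\begin{lemma}\label{Lem1}
For each $\beta>b$, $\e G_\beta(\cS^c)$ is negligible. Moreover, outside an event of negligible probability,
\begin{enumerate}
\item[(a)] $\max H\leq N(b+\eps^{10})$,
\item[(b)] any two points of $\cS$ are far or close, so that $\sim$ is an equivalence relation on $\cS$,
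\item[(c)] for each $\sigma\in\cS$, at most $N\eps^2$ indices $i$ satisfy $X_i(\sigma)\leq\sqrt p$.
\end{enumerate}
\end{lemma}\noindent
\textbf{Proof.} Part (a) is a union bound. For $q\in[0,1]$, put $x=(1-q)/2$ and
\[
h(x)=-x\log x-(1-x)\log(1-x),\qquad\Gamma(q)=h(x)-\frac{1-q^p}{1+q^p}\log 2.
\]
There are at most $2^{N+1}e^{Nh(x)}$ pairs with $|R(\sigma,\tau)|=q$, and for each of them $H(\sigma)+H(\tau)$ has variance at most $2N(1+q^p)$. Hence, for $0\leq\delta<b$, the expected number of such pairs with both energies at least $N(b-\delta)$ is at most
\begin{equation}\label{pairs}
2\exp N\bigl(\Gamma(q)+2b\delta\bigr).
\end{equation}
Since $q^p\leq e^{-2px}$, the term subtracted in $\Gamma$ is at least $\tanh(px)\log2\geq\min(px,1)/2$. Using also $h(x)\leq\log2-q^2/2$, we get for large $p$,
\[
\Gamma(q)\leq
\begin{cases}
x\bigl(\log(e/x)-p/2\bigr)&\mbox{if }x\leq1/p,\\
h(1/10)-1/2<-1/10&\mbox{if }1/p\leq x\leq1/10,\\
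-q^2/2+2q^p\leq-q^2/4&\mbox{if }x\geq1/10.
\end{cases}
\]
Thus $\Gamma\leq e^{-p/2}$ on $[0,1]$ and $\Gamma\leq-\eps^8/4$ on $[\eps^4,1-\eps^8]$. Taking $\delta=\eps^{10}$ in (\ref{pairs}) excludes pairs in $\cS$ with absolute overlap in the latter interval. If $p$ is odd and $R(\sigma,\tau)\leq-1+\eps^8$, the variance above is at most $2N$, so $\Gamma(q)$ can be replaced by $h(x)-\log2\leq-1/2$. This proves (b).

For (c), let $J$ be a set of $k=\lceil N\eps^2\rceil$ indices. By (\ref{cov}), the variable $Y=\sum_{i\in J}(X_i(\sigma)-vH(\sigma)/N)$ is independent of $H(\sigma)$ and has variance at most $kp+k^2p^2/N\leq2kp$. If $\sigma\in\cS$ and $X_i(\sigma)\leq\sqrt p$ on $J$ then $Y\leq-kp$, because $b>1$. As $\e|\cS|\leq\exp(Nb\eps^{10})$, (c) fails with probability at most
\[
\exp(Nb\eps^{10})\,(e\eps^{-2})^k\,e^{-kp/4}\leq e^{-k}.
\]

Finally, the number of $\sigma$ with $H(\sigma)\geq Nb$ has mean at least $cN^{-1/2}$ and, by (\ref{pairs}) with $\delta=0$, second moment at most $2(N+1)\exp(Ne^{-p/2})$. So $\p(\max H\geq Nb)\geq\exp(-N\eps^{25})$. Gaussian concentration gives first that $\e\max H\geq N(b-\eps^{12})$, and then that $\max H\geq N(b-\eps^{11})$ outside an event of negligible probability. When the last inequality holds,
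\[
G_\beta(\cS^c)\leq\exp\bigl(-\beta N(b-\eps^{11})+(\beta-b)N(b-\eps^{10})\bigr)\sum_\sigma e^{bH(\sigma)}.
\]
The right hand side has mean $\exp N(\beta\eps^{11}-(\beta-b)\eps^{10})$, which is negligible.
\qed

\smallskip
Next we compare the local fields of close configurations. For $\sigma\sim\tau$, let
\[
s_i(\sigma,\tau)=\sigma_i\tau_i\sgn R(\sigma,\tau),\qquad
D_i(\sigma,\tau)=s_i(\sigma,\tau)X_i(\tau)-X_i(\sigma).
\]
Fix configurations $\sigma^1,\ldots,\sigma^n$. Let $W$ be the product of their Gibbs weights, each at a fixed temperature, and of a factor $F>0$ whose logarithm is a $C$-Lipschitz function of $(X_i(\sigma^l))_{i\leq N,l\leq n}$ for the $\ell^1$ norm. Let $\p_W$ and $\e_W$ refer to the law of the disorder with density $W/\e W$. For $F=1$, this is the conditional law of the disorder given the replicas.

\begin{lemma}\label{Lem2}
For all $\sigma$ and $i$, we have $\e_We^{|X_i(\sigma)|}\leq e^{Cp^2}$. If $\sigma$ and $\tau$ are close then, for every set $J$ of indices,
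\begin{equation}\label{Dtail}
\p_W\bigl(|D_i(\sigma,\tau)|>\eps\mbox{ for all }i\in J\bigr)\leq e^{-|J|/\eps}.
\end{equation}
\end{lemma}\noindent
\textbf{Proof.} For a linear function $Y$ of the disorder, put
\[
[Y]=\max_{\omega\in\Sigma_N}\Bigl(|\e YH(\omega)|+\sum_k|\e YX_k(\omega)|\Bigr).
\]
Tilting the Gaussian measure by $e^{tY}$ shifts $H(\omega)$ by $t\,\e YH(\omega)$, which changes $\log W$ by at most $C|t|[Y]$. Therefore
\begin{equation}\label{CM}
\e_We^{tY}\leq\exp\bigl(C|t|[Y]+t^2\e Y^2/2\bigr).
\end{equation}
By (\ref{cov}), $[X_i(\sigma)]\leq2p+p^2$, and the first claim follows.

For (\ref{Dtail}) we may assume that $R(\sigma,\tau)>0$, since otherwise $p$ is even and $\tau$ can be replaced by $-\tau$. Then $|R(\sigma,\omega)-R(\tau,\omega)|\leq\eps^8$ for all $\omega$. By (\ref{cov}), the covariances of $D_i$ with $H(\omega)$ and with $X_i(\omega)$ are at most $2p^2\eps^8$ in absolute value. For $k\neq i$, its covariance with $X_k(\omega)$ is at most $2p^3\eps^8/N$ in absolute value if $\sigma_k=\tau_k$, and at most $2p^2/N$ for the remaining indices, of which there are at most $N\eps^8$. Hence $[D_i]\leq\eps^7$. Any sum $Y=\sum_{i\in J}\pm D_i$ then has $[Y]\leq|J|\eps^7$ and $\e Y^2\leq2|J|\eps^7$. Taking $t=\eps^{-3}$ in (\ref{CM}) and summing over the signs, we bound the probability in (\ref{Dtail}) by $2^{|J|}\exp(|J|(-\eps^{-2}+C\eps))$.
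\qed

\smallskip
We now set up the main identities. Let $(\sigma^l)_{l\geq1}$ be replicas from $G_\beta$ for one $\beta>b$, and let $m=b/\beta$. Fix a partition $\Pi$ of $\{1,\ldots,n\}$, and let $\Omega_\Pi$ be the event that, for $l,l'\leq n$, we have $\sigma^l\sim\sigma^{l'}$ exactly when $l$ and $l'$ are in the same block. Let $n_1$ be the size of the block containing $1$. Choose a set $\cL\ni1$ with one element in each block, and compactly supported $C^1$ functions $u_l$ for $l\in\cL$. Let $\psi\leq0$ be any $1$-Lipschitz function, which may depend on $N$ and $p$. Define
\[
X=X_1(\sigma^1),\qquad U=\sum_{l\in\cL}\sum_{i\leq N}u_l(X_i(\sigma^l)),\qquad F=\exp\psi\bigl(U-u_1(X)\bigr),
\]
and write $\e^*[\,\cdot\,]=\e\la I_{\Omega_\Pi}F\,\cdot\,\ra$ and $\chi_l=I(\sigma^l\sim\sigma^1)$. For a bounded Lipschitz function $\varphi$, the symbol $\approx$ will mean equality up to an error of at most
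\begin{equation}\label{err}
C\eps\,\e^*|\varphi(X)|+\|\varphi\|_\infty\bigl(Ce^{-1/\eps}\,\e^*1+\delta\bigr),
\end{equation}
where $\delta$ is negligible, and $C$ and $\delta$ do not depend on $\varphi$ or $\psi$.

\begin{lemma}\label{Lem3}
For every bounded Lipschitz function $\varphi$,
\begin{align}
&\e^*\bigl[\varphi(X)(n_1-n\chi_{n+1})\bigr]\approx m\,\e^*\varphi(X),\label{GG}\\
&\e^*\Bigl[\varphi'(X)+\varphi(X)\Bigl(\beta-(\beta-b)\tanh\beta X-\frac Xv\Bigr)\Bigr]\approx0.\label{Stein}
\end{align}
\end{lemma}\noindent
\textbf{Proof.} Let $Y=Y(\sigma^1)$ be linear in the disorder, and write $c_Y(Z)$ for the covariance of $Y$ and $Z$ at fixed configurations. Gaussian integration by parts gives
\begin{equation}\label{IBP}
\e^*\bigl[Y\varphi(X)-c_Y(X)\varphi'(X)\bigr]
=\e^*\Bigl[\varphi(X)\Bigl(\beta\sum_{l\leq n}c_Y(H(\sigma^l))-\beta n\,c_Y(H(\sigma^{n+1}))+r_Y\Bigr)\Bigr].
\end{equation}
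The term $r_Y$ comes from differentiating $\log F$. For large $p$ the supports of the $u_l$ lie below $\sqrt p$, so
\[
|r_Y|\leq C\sum_{l\in\cL,\ (l,i)\neq(1,1)}I\bigl(X_i(\sigma^l)\leq\sqrt p\bigr)\,\bigl|c_Y(X_i(\sigma^l))\bigr|.
\]
Consider the event that (a)--(c) of Lemma \ref{Lem1} hold, that $\sigma^1,\ldots,\sigma^{n+1}\in\cS$, and that $|X|\leq N\eps$. Its complement has negligible probability by Lemmas \ref{Lem1} and \ref{Lem2}. For both choices of $Y$ below, the factor multiplying $\varphi(X)$ on the right of (\ref{IBP}) is always bounded by $CN$. Since $F\leq1$ and $\e\max H^2\leq CN^2$, it suffices to make all approximations on this event.

First take $Y=(H(\sigma^1)-X)/N$. Then $c_Y(X)=0$, and on our event $Y=b+O(\eps)$ and $c_Y(H(\sigma^l))=\chi_l+O(\eps)$. Also $|c_Y(X_i(\sigma^l))|\leq2p/N$, so (c) gives $|r_Y|\leq Cp\eps^2$. This proves (\ref{GG}).

Next take $Y=X/v$, so that $c_Y(X)=1$. Write $s^l=\chi_l\,s_1(\sigma^1,\sigma^l)$. By (\ref{cov}), on our event $c_Y(H(\sigma^l))=s^l+O(\eps)$. Again $r_Y=O(\eps)$. Indeed, the terms with $i\neq1$ are handled by (c) as before, and in the terms with $i=1$ the replica $\sigma^l$ is far from $\sigma^1$. Thus
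\begin{equation}\label{mid}
\e^*\Bigl[\frac Xv\varphi(X)-\varphi'(X)\Bigr]\approx\beta\,\e^*\Bigl[\varphi(X)\Bigl(1+\sum_{l=2}^ns^l-ns^{n+1}\Bigr)\Bigr].
\end{equation}
Let $l=n+1$, or let $l\neq1$ belong to the block of $1$. Then $F\varphi(X)$ does not depend on $\sigma^l$. The factor $I_{\Omega_\Pi}\chi_l\sgn R(\sigma^1,\sigma^l)$ is unchanged when the spin $\sigma_1^l$ is flipped, unless some overlap is within $2/N$ of $\pm1/2$, which has negligible probability. We may therefore average over this spin with all other spins fixed. This replaces $s^l$ by
\begin{equation}\label{DLR}
\chi_l\tanh\beta\bigl(X+D_1(\sigma^1,\sigma^l)\bigr).
\end{equation}
Applying (\ref{Dtail}) with $W=F\prod_{k\leq n+1}G_\beta(\sigma^k)$ and summing over configurations, we can drop $D_1$ at the cost of an error of the form (\ref{err}). The right hand side of (\ref{mid}) becomes
\[
\beta\,\e^*\bigl[\varphi(X)\bigl(1+(n_1-1-n\chi_{n+1})\tanh\beta X\bigr)\bigr].
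\]
Now (\ref{GG}) for the function $\varphi(x)\tanh\beta x$ gives (\ref{Stein}).
\qed

\smallskip
With $\varphi=1$ and $\psi=0$, equation (\ref{GG}) is the usual Ghirlanda-Guerra identity,
\begin{equation}\label{CRP}
\p\bigl(\Omega_\Pi,\ \sigma^{n+1}\sim\sigma^1\bigr)=\frac{n_1-m}{n}\,\p(\Omega_\Pi)+o(1).
\end{equation}
By symmetry, the same holds for every block. The random partition in which element $n+1$ joins a block of size $k$ with probability $(k-m)/n$ is the one obtained by sampling from the Poisson-Dirichlet weights $PD(m)$, that is, from the normalized points $e^{\beta x_\alpha}$ (see Chapters 3 and 4 in \cite{Pit06}). So, by Lemma \ref{Lem1} and induction on $n$, each $\p(\Omega_\Pi)$ converges to the corresponding $PD(m)$ probability, which is positive.

Equation (\ref{Stein}) determines the density of small local fields. Let
\[
f_\beta(x)=\frac{1}{\sqrt{2\pi}}\,e^{bx}\bigl(1+e^{-2\beta x}\bigr)^{m-1},\qquad
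\nu_\beta(x)=f_\beta(x)+f_\beta(-x)=\frac{(2\cosh\beta x)^{b/\beta}}{\sqrt{2\pi}}.
\]
Note that $\nu_\beta(x)$ is strictly decreasing in $\beta$, since so is the $\ell^\beta$ norm of $(e^x,e^{-x})$.

\begin{proposition}\label{Prop1}
Fix $K>0$ and a continuous function $\zeta$ with $|\zeta(x)|\leq Ce^{-2bx^+}$. Then, uniformly over $\psi$ such that $\e^*1\geq e^{-K(1+\lambda)}$,
\[
N\,\frac{\e^*\zeta(X)}{\e^*1}=\lambda\Bigl(\int\zeta f_\beta\,dx+o(1)\Bigr).
\]
\end{proposition}\noindent
\textbf{Proof.} Let $f$ be the probability density proportional to $e^{-x^2/2v}f_\beta(x)$. If $Z$ is Gaussian with mean $bv$ and variance $v$, the normalizing constant is
\[
\sqrt v\,2^v\,\e\bigl(1+e^{-2\beta Z}\bigr)^{m-1}=(1+o(1))\,2^p\sqrt p.
\]
Hence $f$ is at most twice the density of $Z$, and
\begin{equation}\label{Nf}
Nf(x)=(1+o(1))\,\lambda\,e^{-x^2/2v}f_\beta(x).
\end{equation}
Write $\e_F=\e^*/\e^*1$. The factor multiplying $\varphi$ in (\ref{Stein}) is $f'/f$. By the assumption on $\e^*1$, we get
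\begin{equation}\label{Stein2}
\Bigl|\e_F\frac{(\varphi f)'}{f}(X)\Bigr|\leq C\eps\,\e_F|\varphi(X)|+Ce^{-1/\eps}\|\varphi\|_\infty.
\end{equation}
Let $\Delta=[-p^3,p^3]$. Both $f$ and, by Lemma \ref{Lem2}, the law of $X$ under $\e_F$ give mass at most $e^{-p^2}$ to $\Delta^c$. On $\Delta$ we have $e^{-p^5}\leq f\leq1$. Given a continuous function $\gamma$ with $|\gamma|\leq1$ and average $\bar\gamma$ over $\Delta$, apply (\ref{Stein2}) to
\[
\varphi(x)=\frac{I_\Delta(x)}{f(x)}\int_{-p^3}^x(\gamma(y)-\bar\gamma)\,dy.
\]
This function vanishes at both ends of $\Delta$, so it is Lipschitz, and $|\varphi|\leq4p^3I_\Delta/f$. With $M=|\Delta|^{-1}\e_F(I_\Delta/f)(X)$, we obtain
\[
\Bigl|\e_F\frac{\gamma I_\Delta}{f}(X)-M\int_\Delta\gamma\,dx\Bigr|\leq C\eps p^6(M+1).
\]
The choice $\gamma=f$ shows that $M=1+O(\eps p^6)$. The choice $\gamma=\zeta f/\|\zeta f\|_\infty$ then gives
\[
\e_F\zeta(X)=\int\zeta f\,dx+O\bigl(\eps p^9\|\zeta f\|_\infty+e^{-p^2}\bigr).
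\]
By (\ref{Nf}), $N\|\zeta f\|_\infty\leq C\lambda$, and clearly $Ne^{-p^2}=o(1)\lambda$. The claim follows from (\ref{Nf}) and dominated convergence.
\qed

\smallskip
The next two consequences will give the upper and the lower bound in Theorem \ref{Th1}, respectively.

\begin{proposition}\label{Prop2}
Let $0\leq u\leq1$ be $C^1$ with compact support, and let $U=\sum_iu(X_i(\sigma^1))$ and $a=\int uf_\beta\,dx$. For each $\eta>0$ there is $c>0$ such that, for large $p$,
\[
\p\bigl(|U-a\lambda|\geq\eta\lambda\bigr)\leq2e^{-c\lambda}.
\]
\end{proposition}\noindent
\textbf{Proof.} Take $n=1$ and $t\in[0,1]$, and let $\psi(y)$ be either $t\min(y-(a+\eta)\lambda,0)$ or $-ty^+$. In both cases $\e^*1\geq e^{-C\lambda}$. In the second case this follows from Jensen's inequality, since $\e\la U\ra\leq C\lambda$ by Proposition \ref{Prop1} with $\psi=0$. We have $|\psi(U)-\log F|\leq t$. By symmetry between sites and Proposition \ref{Prop1}, the ratio
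\[
\frac{\e\la Ue^{\psi(U)}\ra}{\e\la e^{\psi(U)}\ra}=N\,\frac{\e\la u(X)e^{\psi(U)}\ra}{\e\la e^{\psi(U)}\ra}
\]
is within a factor $e^{2t}$ of $\lambda(a+o(1))$. So there is $t_0>0$ such that it is within $\eta\lambda/2$ of $a\lambda$ for $t\leq t_0$. With $\bar U=\min(U,(a+\eta)\lambda)\leq U$, this gives, for $t\leq t_0$,
\[
\frac{d}{dt}\log\e\la e^{t\bar U}\ra\leq(a+\eta/2)\lambda,\qquad
\frac{d}{dt}\log\e\la e^{-tU}\ra\leq-(a-\eta/2)\lambda.
\]
Integrating and using Markov's inequality proves the claim with $c=t_0\eta/2$.
\qed

\begin{proposition}\label{Prop3}
For a fixed continuous function with $0\leq\zeta(x)\leq1+|x|$,
\[
\e\Bigl\la\chi_2\sum_iI\bigl(s_i(\sigma^1,\sigma^2)=-1\bigr)\zeta(X_i(\sigma^1))\Bigr\ra
\leq2\lambda\Bigl(\int\zeta(x)e^{-2\beta x^+}f_\beta(x)\,dx+o(1)\Bigr).
\]
\end{proposition}\noindent
\textbf{Proof.} The left hand side is $N$ times the term $i=1$. As in (\ref{DLR}), outside an event of negligible probability we can average over $\sigma_1^2$. This replaces $I(s_1=-1)$ by $(1+e^{2\beta(X+D_1)})^{-1}$, which is at most $2e^{-2\beta X^+}$ when $|D_1|\leq\eps$. By Lemmas \ref{Lem1} and \ref{Lem2} and the Cauchy-Schwarz inequality, the exceptional events contribute at most $Ne^{Cp^2-1/(2\eps)}=o(1)\lambda$. It remains to use Proposition \ref{Prop1} with $n=1$ and $\psi=0$, which applies because $\beta>b$.
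\qed

\section{Proof of the main results.}

\textbf{Proof of Theorem \ref{Th1}.} We begin with the lower bound, using replicas at $\beta=\beta_1$. For $\tau\sim\sigma$, let
\[
T(\sigma,\tau)=\sum_i\Bigl(2bX_i(\sigma)^+I\bigl(s_i(\sigma,\tau)=-1\bigr)+e^{-2bX_i(\sigma)^+}\Bigr).
\]
Given $\sigma$, the signs $s_i(\sigma,\tau)$ determine $\tau$ up to a global flip. Therefore
\[
\sum_{\tau\sim\sigma}e^{-T(\sigma,\tau)}\leq2\prod_i\bigl(1+e^{-2bX_i(\sigma)^+}\bigr)\exp\bigl(-e^{-2bX_i(\sigma)^+}\bigr)\leq2,
\]
and at most $2e^{K\lambda}$ configurations $\tau\sim\sigma$ satisfy $T(\sigma,\tau)\leq K\lambda$. Propositions \ref{Prop1} and \ref{Prop3} give $\e\la\chi_2T(\sigma^1,\sigma^2)\ra\leq C\lambda$, while $\e\la\chi_2\ra\to1-m$ by (\ref{CRP}). By Markov's inequality, for a large enough constant $K$,
\[
\frac{1-m}{2}\leq\p\bigl(\sigma^2\sim\sigma^1,\ T(\sigma^1,\sigma^2)\leq K\lambda\bigr)\leq2e^{K\lambda}\,\e G_{\beta_1}(\sigma^*),
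\]
where $\sigma^*$ is a maximizer of $H$. The weight $G_\beta(\sigma^*)$ is nondecreasing in $\beta$, so
\[
\e\la I(\sigma=\rho)\ra\geq\e G_{\beta_1}(\sigma^*)^2\geq\Bigl(\frac{1-m}{4}\Bigr)^2e^{-2K\lambda}.
\]

We turn to the upper bound. Since $\int_0^1\nu_{\beta_1}dx>\int_0^1\nu_{\beta_2}dx$, we can choose compactly supported $C^1$ functions $u_1,u_2$ with values in $[0,1]$ such that $u_1=0$ outside $[-1,1]$, $u_2=1$ on a neighborhood of $[-1,1]$, and
\[
3\eta:=\int u_1f_{\beta_1}\,dx-\int u_2f_{\beta_2}\,dx>0.
\]
By Proposition \ref{Prop2} at both temperatures, with probability at least $1-4e^{-c\lambda}$,
\begin{equation}\label{diff}
\sum_i\bigl(u_1(X_i(\sigma))-u_2(X_i(\rho))\bigr)\geq\eta\lambda.
\end{equation}
Suppose that $\sigma$ and $\rho$ are close. If $|D_i(\sigma,\rho)|\leq\eps$ then $|X_i(\rho)|\leq|X_i(\sigma)|+\eps$, and the $i$th term in (\ref{diff}) is not positive. So (\ref{diff}) forces $|D_i(\sigma,\rho)|>\eps$ for at least $k=\lceil\eta\lambda\rceil$ indices. By (\ref{Dtail}), conditionally on $(\sigma,\rho)$ this has probability at most
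\[
\binom Nke^{-k/\eps}\leq\Bigl(\frac{e\,2^p\sqrt p}{\eta}\Bigr)^ke^{-k/\eps}\leq e^{-\eta\lambda}.
\]
Hence $\sigma$ and $\rho$ are close with probability at most $5e^{-c\lambda}$. By Lemma \ref{Lem1}, the probability that they are neither close nor far is at most $e^{-\lambda}$. Since $\eps^4=2^{-p/25}$, this proves (\ref{main}).
\qed

\medskip\noindent
\textbf{Proof of Theorem \ref{Th2}.} We use replicas from $G=G_{\beta_1}$, and put $m=b/\beta_1$ and $\kappa=\beta_2/\beta_1$. Let $\iota=2$ if $p$ is even and $\iota=1$ if $p$ is odd. We work on the event of Lemma \ref{Lem1}, and denote by $\cC$ the equivalence classes of $\sim$ in $\cS$ and by $\cC(\sigma)$ the class of $\sigma$. For a nonempty set $Q\subseteq\Sigma_N$, let
\[
B(Q)=\iota^{\kappa-1}\,G(Q)^{-\kappa}\sum_{\tau\in Q}G(\tau)^\kappa.
\]
Then $0<B(\cC)\leq1$, because the classes are symmetric when $p$ is even. By Lemma \ref{Lem1}, both $|R|$ and $R^p$ equal $I(\sigma\sim\rho)+o(1)$ with probability tending to one. Since $G_{\beta_2}$ is proportional to $G^\kappa$, the same lemma gives
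\begin{equation}\label{ratio}
\la I(\sigma\sim\rho)\ra-\frac{\sum_\cC G(\cC)^{1+\kappa}B(\cC)}{\sum_\cC G(\cC)^{\kappa}B(\cC)}\to0
\end{equation}
in probability. We must show that the ratio converges in distribution to $\Theta(\lambda_0)$.

\smallskip\noindent
\textit{Step 1: the small local fields.} Fix $\Pi$, $\cL$ and functions $u_l\leq0$ as in Section 2. For $t\in[0,1]$, let $\psi(y)=t\min(y,0)$. Since $\p(\Omega_\Pi)\geq c$ and $\e\la|U|\ra\leq C$, Jensen's inequality gives $\e^*1\geq c$. The derivative of $\log\e\la I_{\Omega_\Pi}e^{tU}\ra$ is a sum over $l\in\cL$. By symmetry between sites and Proposition \ref{Prop1}, the term $l=1$ is
\[
N\,\frac{\e^*[u_1(X)e^{tu_1(X)}]}{\e^*e^{tu_1(X)}}\to\lambda_0\int u_1e^{tu_1}f_{\beta_1}\,dx.
\]
Here we used that $\e^*e^{tu_1(X)}=(1+O(\lambda/N))\,\e^*1$. The convergence is bounded in $t$, and the other terms are treated by relabeling the replicas. Integrating over $t$, we get
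\[
\frac{\e\la I_{\Omega_\Pi}e^U\ra}{\p(\Omega_\Pi)}\to\prod_{l\in\cL}\exp\Bigl(\lambda_0\int(e^{u_l}-1)f_{\beta_1}\,dx\Bigr).
\]
Thus, given $\Omega_\Pi$, the point processes $(X_i(\sigma^l))_{i\leq N}$ for $l\in\cL$ converge to independent Poisson processes with intensity $\lambda_0f_{\beta_1}$. The absolute values of the limiting points have intensity $\lambda_0\nu_{\beta_1}$ on $(0,\infty)$.

\smallskip\noindent
\textit{Step 2: the marks $B(\cC)$.} Let $\sigma$ be a sample from $G$. For $L>1$, let $J=\{i:|X_i(\sigma)|\leq L\}$. By Step 1, $|J|$ is tight. Let $Q_L$ consist of the configurations that agree with $\sigma$ outside $J$, together with their negatives if $p$ is even.

Fix an integer $K$. Since $\lambda$ is bounded, $\log N=O(p)$. So, by (\ref{Dtail}), with probability at least $1-(N+1)^{K+1}e^{-1/\eps}\to1$ we have $|D_i(\sigma,\tau)|\leq\eps$ for all $i$ and all $\tau$ that differ from $\sigma$ in at most $K$ spins. Flipping these spins one at a time gives
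\[
H(\tau)=H(\sigma)-2\sum_{i:\tau_i\neq\sigma_i}X_i(\sigma)+O(K\eps).
\]
It follows that, for $r\in\{1,\kappa\}$, with probability tending to one,
\[
\sum_{\tau\in Q_L}G(\tau)^r=(1+o(1))\,\iota\,G(\sigma)^r\prod_{i\in J}\bigl(1+e^{-2r\beta_1X_i(\sigma)}\bigr),
\]
and therefore
\begin{equation}\label{BQ}
B(Q_L)=(1+o(1))\prod_{i\in J}\frac{2\cosh\beta_2X_i(\sigma)}{(2\cosh\beta_1X_i(\sigma))^\kappa}.
\end{equation}

Now apply Proposition \ref{Prop3} with $I(|x|>L)\leq\zeta(x)\leq I(|x|>L-1)$. Together with Lemma \ref{Lem1}, it shows that the $G$-measure of the symmetric difference of $\cC(\sigma)$ and $Q_L$ tends to zero in probability, as $p\to\infty$ and then $L\to\infty$. The same holds for the sum of $G^\kappa\leq G$ over that set. By (\ref{CRP}), the moments of $G(\cC(\sigma))$ converge to those of a size-biased $PD(m)$ weight, which is positive almost surely. Hence $B(\cC(\sigma))-B(Q_L)\to0$ in probability, in the same order of limits. By (\ref{BQ}) and Step 1, given $\Omega_\Pi$, the variables $B(\cC(\sigma^l))$ for $l\in\cL$ converge to independent copies of
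\begin{equation}\label{Blimit}
B=\prod_k\frac{1+e^{-2\beta_2y_k}}{(1+e^{-2\beta_1y_k})^\kappa},
\end{equation}
where $(y_k)$ is a Poisson process on $(0,\infty)$ with intensity $\lambda_0\nu_{\beta_1}$. The product is positive since $2\beta_1>b$.

\smallskip\noindent
\textit{Step 3: the limit.} Up to $o(1)$, any joint moment of the sums $\sum_\cC G(\cC)^kB(\cC)$, for integers $k\geq1$, is a finite sum of terms
\[
\e\Bigl\la I_{\Omega_\Pi}\prod_{l\in\cL}B(\cC(\sigma^l))^{k_l}\Bigr\ra.
\]
By (\ref{CRP}) and Step 2, it converges to the same moment of the sums $\sum_\alpha w_\alpha^kB_\alpha$, where $(w_\alpha)$ is $PD(m)$ and the $B_\alpha$ are independent copies of (\ref{Blimit}), independent of $(w_\alpha)$. All these sums lie in $[0,1]$. Approximating $w^{\kappa-1}$ and $w^\kappa$ uniformly on $[0,1]$ by polynomials, we conclude that the ratio in (\ref{ratio}) converges in distribution to
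\begin{equation}\label{ratio2}
\frac{\sum_\alpha w_\alpha^{1+\kappa}B_\alpha}{\sum_\alpha w_\alpha^\kappa B_\alpha}.
\end{equation}

It remains to compare this with (\ref{limit}). Replace $x_\alpha$ there by $x_\alpha+\beta_1^{-1}\log A_\alpha(\beta_1)$. By the mapping theorem, the new points form a Poisson process with intensity proportional to $e^{-bx}dx$, and they carry independent marks $(y_{\alpha,k})_k$ whose law is tilted by $A_\alpha(\beta_1)^m$. The tilted law is Poisson with intensity
\[
\lambda_0(2\pi)^{-1/2}e^{by}\bigl(1+e^{-2\beta_1y}\bigr)^m=\lambda_0\nu_{\beta_1}(y).
\]
So $w_\alpha=w_\alpha(\beta_1)$ and $B_\alpha=A_\alpha(\beta_2)/A_\alpha(\beta_1)^\kappa$ have the joint law used in (\ref{ratio2}). Since $w_\alpha(\beta_2)$ is proportional to $w_\alpha^\kappa B_\alpha$, the ratio (\ref{ratio2}) is $\Theta(\lambda_0)$.
\qed

\medskip\noindent
\textbf{Proof of Theorem \ref{Th3}.} Condition (\ref{threshold}) is equivalent to $\lambda\to\infty$. Indeed, both hold along the indices with $p_N\leq\frac12\log_2N$, and along the others $\log_2p_N=\log_2\log_2N+O(1)$. If $\lambda\to\infty$ then Theorem \ref{Th1} gives (\ref{strong}), which implies (\ref{weak}). Otherwise $\lambda$ has a finite limit along a subsequence, and Theorem \ref{Th2} shows that (\ref{weak}) fails, and hence so does (\ref{strong}).
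\qed

\end{document}
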